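# Tight Bounds on the Gain from Asynchronous Global Search When Trial Times Vary Continuously

Claude

*Autonomous unpublished manuscript*

This paper determines how much faster asynchronous global search can be than the best synchronous search when the evaluation time is an unknown continuous function of the point. The search region is the $N$-dimensional unit cube, and evaluations cannot be interrupted. Their times lie in $[1,\rho]$ and have a given concave modulus of continuity $\omega$, where $\omega(1)\ge\rho\ge2$. For $p$ processors and searches of duration $T\ge\rho$, the largest gain over all classes of Lipschitz problems is shown to be

$$\min\{p,\ \rho,\ \log_2\rho+\omega((pT)^{-1/N})\}$$

up to absolute constant factors. The upper bound comes from an algorithm that makes any asynchronous method synchronous. The lower bound holds against all randomized synchronous methods, even when the time is an affine function of the objective value. For times with Lipschitz constant $M$, the largest gain over all such $p$, $\rho$, and $T$ has order $M^{N/(N+2)}$. Applications to the full Lipschitz class and to the two-level nested scheme are also given.

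KEY WORDS: Global optimization; asynchronous computations; synchronization; lower bounds; nested optimization; speed up.

## 1. INTRODUCTION

The subject of this paper is the parallel solution of the problem

$$\min\{f(y):y\in D\},\qquad D=[0,1]^N, \tag{1}$$

where $f$ is Lipschitz and is known only through *trials*, i.e., evaluations at chosen points. A trial at $y$ occupies one of $p$ processors for a time $t(y)$ that is not known in advance.

A synchronous method starts several trials together and waits for all of them (see Grishagin, Sergeyev, and Strongin [6]; Strongin and Sergeyev [16]). An asynchronous method can reuse a processor as soon as it is free. Sergeyev and Grishagin [14] built an asynchronous method for (1) on the nested optimization scheme and argued that unequal trial times make synchronous search inefficient. They measured the ratio $u$ of the running times of one synchronous and one asynchronous method. When $t(y)$ was a rounded affine function of $f(y)$, increasing (their Case A) or decreasing (their Case B), they found $1.42\le u\le3.57$. They also saw $u$ grow with the dimension and the number of processors.

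The speed up theorem of [14], however, makes its comparison with sequential search. It leaves open how large $u$ can be made by a better asynchronous method, and how much of it survives against a better synchronous one.

The theoretical comparisons known to us treat times that do not depend on the point. Random times are considered by Kung [9] and by Kandasamy *et al.* [8]. The latter show that, with exponential times, synchronization reduces the number of completed trials by a factor of order $\log p$, and they ask about other models. Times attached to processors are considered in stochastic optimization (see Tyurin and Richtárik [17]). In that model, Begunov and Tyurin [3] prove that a synchronous method is optimal up to a logarithmic factor. Point-dependent times have been modeled and studied experimentally (see Snoek, Larochelle, and Adams [15]; Scott and De Jong [13]).

Point-dependent times differ from both models because they can be learned. A synchronous method can predict them from nearby trials, group trials of similar length, and approach slow regions in small steps. A lower bound has to defeat all such strategies.

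We assume that $1\le t\le\rho$, that $t$ has a concave modulus of continuity $\omega$ with $\omega(1)\ge\rho\ge2$, and that the asynchronous search is given time $T\ge\rho$. We prove that the largest possible gain equals, up to absolute constant factors,

$$G=\min\{p,\ \rho,\ \log_2\rho+\omega(h)\},\qquad h=(pT)^{-1/N}. \tag{2}$$

Here $h$ is the mesh of a uniform grid with $pT$ points. Thus, beyond a logarithm, asynchronism can gain only as much as the trial time can vary across one cell of that grid. The order (2) is attained within Case A and within Case B. Logarithmic losses are familiar from scheduling with known times (see Remark 1). The main new contribution is the term $\omega(h)$, in both the upper and the lower bound.

Section 2 fixes the model, and Section 3 describes the synchronization algorithm. Section 4 proves the matching bounds. Section 5 treats the full Lipschitz class and the nested scheme, and Section 6 discusses the scope of the results.

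## 2. TRIAL TIMES AND PARALLEL COMPUTATIONS

Distances are measured in the maximum norm. Fix $\rho\ge2$ and a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)\ge\rho$. The last condition allows the times to range over all of $[1,\rho]$. Concavity gives

$$\omega(\theta x)\ge\theta\,\omega(x),\qquad 0\le\theta\le1. \tag{3}$$

A *problem* is a pair $(f,t)$ in which $f$ is Lipschitz and

$$1\le t(y)\le\rho,\qquad |t(y)-t(y')|\le\omega(\|y-y'\|),\qquad y,y'\in D. \tag{4}$$

By (3), the second condition in (4) holds if, for some $x>0$, the function $t$ has oscillation at most $\omega(x)$ and Lipschitz constant at most $\omega(x)/x$.

A trial at $y$ started at moment $\sigma$ cannot be interrupted. It ends at $\sigma+t(y)$, and its *result* is the pair $(f(y),t(y))$. As in [14], the time spent on other computations is neglected.

An *asynchronous method* acts at moment 0, whenever a trial ends, and at any moments it has scheduled itself. Using the results received so far, it may start trials on free processors, or stop and output a point. A *synchronous method* works in iterations. It starts at most $p$ trials together and takes its next decision when all have ended. Both kinds of method may use a random seed and may be designed for a particular class of problems. A method that meets data impossible in its class stops.

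A point $y$ is an *$\varepsilon$-minimizer* if $f(y)\le\min f+\varepsilon$. A method *solves* a class $\mathcal F$ *within time* $T$ if, on every problem in $\mathcal F$, it outputs an $\varepsilon$-minimizer by moment $T$ with probability at least $2/3$. Let $T_a(\mathcal F,\varepsilon)$ and $T_s(\mathcal F,\varepsilon)$ be the infima of such $T$ over asynchronous and synchronous methods with $p$ processors.

From now on $T\ge\rho$. The *largest gain* is

$$U=\sup\ T_s(\mathcal F,\varepsilon)/T, \tag{5}$$

where the supremum is over all $\mathcal F$ and $\varepsilon>0$ such that some asynchronous method solves $\mathcal F$ within time $T$. We write $U_A$ for the supremum restricted to problems with $f=t$ (Case A), and $U_B$ for that restricted to problems with $f=-t$ (Case B).

We shall use the following bound of Graham [5]. If trials at $y^1,\dots,y^n$ are handed to processors as these become free, they all end by moment

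$$\frac1p\sum_i t(y^i)+\max_i t(y^i). \tag{6}$$

Indeed, no processor is idle before the start of the trial that ends last.

## 3. THE SYNCHRONIZATION ALGORITHM

The algorithm first surveys the function $t$ and then replays the asynchronous method. Both parts use one rule for grouping trials.

A *plan* is a process with its own clock. It announces trials at moments $\sigma\ge0$, finitely many in any bounded period. To a trial at $y$ it attaches a *delay* $\ell\ge1$ and a *bound* $b\ge t(y)$. The trial is *due* at $\sigma+\ell$. The decisions of the plan at any moment may use only the results of trials due by that moment.

**Stage rule.** The *stage* of a trial is the integer in $(\sigma,\sigma+\ell]$ divisible by the highest power of two. For $j=1,2,\dots$, sort the trials of stage $j$ by decreasing bound and execute them synchronously, $p$ at a time.

This rule can be carried out. Every trial due before moment $j$ has stage at most $j-1$. So after stage $j-1$ all decisions taken before moment $j$ can be computed, and they include the announcements of all trials of stage $j$. Likewise, the stages $j\le T_0$ determine all decisions up to any moment $T_0$.

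Let an asynchronous method be given, and put $\lambda=1+\lceil\log_2\rho\rceil$.

**Step 1 (grid).** Set $m=\lfloor1/h\rfloor$, $n=m^N$, and $s=\omega(1/m)$. Divide $D$ into $n$ cubes of side $1/m$. Number them back and forth, so that consecutive cubes share a face. Their centers $z_i$ satisfy

$$|t(z_i)-t(z_j)|\le s|i-j|. \tag{7}$$

**Step 2 (survey).** Divide $1,\dots,n$ into at most $p\lambda$ blocks of consecutive indices, each of size at most $\lceil n/(p\lambda)\rceil$. Execute the following plan by the stage rule.

At moment 0, announce the first center of every block, with $\ell=b=\rho$. When a trial at $z_i$ becomes due, put

$$\tau=t(z_i),\qquad d=\lceil\tau/(2s)\rceil.$$

Set $\hat t_j=\tau$ for the indices $j$ of the block with $i\le j<i+d$. If $i+d$ belongs to the block, announce $z_{i+d}$ with $\ell=b=\min\{\rho,\tau+sd\}$.

**Step 3 (forecast).** For $y$ in the $i$th cube, with ties broken arbitrarily, define

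$$\ell(y)=\max\{1,\ \hat t_i/2-s\},\qquad b(y)=\min\{\rho,\ 3\hat t_i/2+s\}. \tag{8}$$

**Step 4 (replay).** Run the asynchronous method on the clock of a plan up to moment $T$. When it starts a trial at $y$ at moment $\sigma$, announce this trial with delay $\ell(y)$ and bound $b(y)$. Hand it the result at moment $\sigma+t(y)$. Execute this plan by the stage rule.

**Remark 1.** Choosing the point of an interval divisible by the highest power of two is a known scheduling device (see Becchetti *et al.* [2]). A related halving of an ideal schedule, with logarithmic loss, is used by Augustine, Banerjee, and Irani [1]. In those works the lengths are known.

**Remark 2.** Evaluating the whole grid without forecasts could take time of order $\rho T$. Step 2 avoids this in two ways. Each trial bounds the time of the next, and a slow trial is followed by a long step. The step rule resembles the nonuniform coverings of Evtushenko [4], applied to $t$ instead of $f$.

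## 4. UPPER AND LOWER BOUNDS FOR THE SPEED UP

We begin with the cost of the stage rule.

**Lemma 1.** Suppose that all trials of a plan satisfy $b\le\min\{\rho,\gamma\ell+\beta\}$, where $\gamma\ge1$ and $\beta\ge0$. Then the stages $j\le T_0$ take time at most

$$T_0(\gamma\lambda+\beta)+\frac1p\sum b, \tag{9}$$

where the sum is over their trials. The last term can be omitted if no moment belongs to more than $p$ of the intervals $(\sigma,\sigma+\ell]$.

*Proof.* Let $2^{\nu(j)}$ be the highest power of two dividing $j$. The numbers $j\pm2^{\nu(j)}$ are divisible by a higher power. For a trial of stage $j$, both therefore lie outside $(\sigma,\sigma+\ell]$, so $\ell<2^{\nu(j)+1}$. Hence the first iteration of stage $j$ lasts at most $\gamma\min\{\rho,2^{\nu(j)+1}\}+\beta$.

If $2^k\le x<2^{k+1}$ with $k\ge0$, at most $T_02^{-k}$ positive integers $j\le T_0$ satisfy $2^{\nu(j)+1}>x$. For $x<1$ there are at most $T_0$ of them. Integrating this count over $0<x<\rho$ gives

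$$\sum_{j\le T_0}\min\{\rho,2^{\nu(j)+1}\}\le\lambda T_0.$$

So the first iterations of the stages account for the first term of (9).

Because of the sorting, each later iteration of a stage lasts at most the average bound of the $p$ trials in the preceding iteration. This gives the second term. Under the additional hypothesis, no stage has a second iteration. □

**Lemma 2.** For any choice of $m\ge1$ in Step 1, the survey takes time at most $2\lambda\rho+6sn/p$, and

$$\ell(y)\le t(y)\le b(y)\le3\ell(y)+4s,\qquad y\in D. \tag{10}$$

*Proof.* The bounds announced in Step 2 are valid by (7). Since $\tau\le2sd$, a step of $d$ indices has $\ell=b\le3sd$. The steps within one block add up to at most $n/(p\lambda)$. So the delays within one block add up to at most

$$T_0=\rho+3sn/(p\lambda).$$

The plan therefore ends by moment $T_0$, and $\sum b\le p\lambda T_0$. Lemma 1 with $\gamma=1$ and $\beta=0$ bounds its time by $2\lambda T_0$, as claimed.

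For $i\le j<i+d$, (7) gives $|t(z_j)-\tau|\le s(d-1)<\tau/2$. Thus $|t(y)-\hat t_j|\le\hat t_j/2+s$ on the $j$th cube, and (10) follows from (8). □

**Theorem 1.** For every asynchronous method with $p$ processors and every $T\ge\rho$, there is a synchronous method with $p$ processors that reproduces all its decisions up to moment $T$ in time at most $20TG$. This holds for every problem satisfying (4) and every seed.

*Proof.* By (10), no trial of the asynchronous method ends before it is due. So Step 4 is a plan and reproduces the method exactly. The intervals $(\sigma,\sigma+\ell]$ belonging to one processor are disjoint. Lemma 1, without its last term, bounds the time of Step 4 by $T(3\lambda+4s)$.

We have $n\le pT$, $\lambda\le3\log_2\rho$, and $s\le\omega(2h)\le2\omega(h)$. The total time is therefore at most

$$2\lambda\rho+6sT+T(3\lambda+4s)\le T(5\lambda+10s)\le20T(\log_2\rho+\omega(h)). \tag{11}$$

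If $G=\rho$, use Step 4 alone with $\ell=1$ and $b=\rho$. It has at most $T$ stages of one iteration each, so it takes time at most $\rho T$. If $G=p$, execute each trial by itself as soon as the asynchronous method starts it. This takes time at most $p(T+\rho)\le2pT$. □

**Corollary 1.** If $N\ge2$, an asynchronous run of length at most $T$, where $T\ge\rho$, can be reproduced synchronously in time $O(T(\log_2\rho+\omega(h)))$ without knowing $T$ or $\omega$.

*Proof.* Use the horizons $T'=\rho,2\rho,4\rho,\dots$ until the run has been reproduced to its end. For each horizon, attempt Steps 1–4 with $s=\lambda,2\lambda,4\lambda,\dots$ until an attempt is not abandoned. An attempt is abandoned when an observed time exceeds its bound or, in Step 4, falls below its delay. At the end of an attempt, the at most $p$ outstanding trials are executed and checked too.

An attempt that passes all checks is an exact replay, and an attempt with $s\ge\omega(1/m)$ always passes. All iterations of an attempt except possibly the last respect their bounds, so the attempt costs $O(sT')$, as in (11). Hence the horizon $T'$ costs at most a constant times

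$$T'\bigl(\lambda+\omega((pT')^{-1/N})\bigr).$$

By (3), doubling $T'$ multiplies this quantity by a factor between $\sqrt2$ and 2. Summing over the horizons $T'<2T$ proves the claim. □

We turn to lower bounds. It is not enough to make a few cells of a grid slow, because a method could detect a slow cell cheaply near its boundary. We therefore place rare obstacles at every scale.

Fix integers $m\ge1$ and $3\le n\le m^N$, and a number $1\le a\le p/12$. Choose $n$ cells $C_1,\dots,C_n$ of the grid of side $1/m$, with centers $z_i$. For $y\in C_i$ put

$$r(y)=6am\|y-z_i\|,\qquad x(y)=\min\{a,\ 3a-r(y)\}.$$

The *depth* $x(y)$ vanishes on the boundary of the cell. It equals $a$ on the *core*, where $r(y)\le2a$.

For $k\ge1$ and $1\le j\le2^k$, define tents on $[0,a]$ by

$$\Lambda_{kj}(x)=\max\{0,\ a2^{-k}-|x-ja2^{-k}|\}.$$

Let the variables $\xi_{ikj}$ be independent, equal to 1 with probability $1/p$ and to 0 otherwise. Set

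$$\psi_i=\sup_{k,j}\xi_{ikj}\Lambda_{kj},\qquad t_0(y)=2+\psi_i(x(y)),\quad y\in C_i, \tag{12}$$

and put $t_0=2$ outside the chosen cells. Each $\psi_i$ is 1-Lipschitz, with $\psi_i(0)=0$ and $0\le\psi_i\le a$. So $t_0$ has Lipschitz constant at most $6am$. Since $\sum_j\Lambda_{kj}\le a2^{-k}$, we also have

$$\mathbb E\,\psi_i(x)\le a/p\le1/12. \tag{13}$$

**Lemma 3.** Let $I$ be uniform on $\{1,\dots,n\}$ and independent of the $\xi_{ikj}$, and let $\kappa$ be a constant. Suppose that a random problem $(f,t)$, determined by $I$ and the $\xi_{ikj}$, has the following properties: (i) it coincides with $(\kappa t_0,t_0)$ outside the core of $C_I$; (ii) all its $\varepsilon$-minimizers lie in that core; (iii) it belongs to $\mathcal F$ with probability at least $5/6$. Then

$$T_s(\mathcal F,\varepsilon)\ge a\left(\frac{n-2}{44p}-3\right). \tag{14}$$

*Proof.* Let a synchronous method solve $\mathcal F$ within time $S$. It succeeds on the random problem with probability more than $1/2$.

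Consider its *reference run* on $(\kappa t_0,t_0)$, with the same seed and with no iteration allowed to start after moment $S$. This run is independent of $I$ and lasts at most $S+a+2\le S+3a$. Let $V$ be the number of cores in which it makes a trial. If neither its trials nor its output lie in the core of $C_I$, the true run agrees with it up to moment $S$ and fails. Hence

$$(\mathbb EV+1)/n\ge1/2. \tag{15}$$

We show that every gain in depth costs time. Before an iteration of the reference run, let $v_i$ be the largest depth of the earlier trials in $C_i$, or 0 if there are none. Call $\xi_{ikj}$ *exposed* if $\Lambda_{kj}$ does not vanish identically on $[0,v_i]$.

The exposed variables and the seed determine all earlier results. They therefore determine the next trials, and which variables become exposed next. By induction on the iterations, conditionally on the seed and the exposed variables, the other variables are independent and have their original distribution. We condition in this way.

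Suppose that the iteration raises $v_i$ to $x_i>v_i$. Choose $k\ge1$ so that $\delta=a2^{-k}$ satisfies

$$(x_i-v_i)/4<\delta\le(x_i-v_i)/2.$$

Let $j\delta$ be a multiple of $\delta$ nearest to $x_i$. Then $2\le j\le2^k$, and

$$(j-1)\delta\ge x_i-3\delta/2>v_i,\qquad \Lambda_{kj}(x_i)\ge\delta/2>(x_i-v_i)/8.$$

So $\xi_{ikj}$ is not exposed. If it equals 1, the iteration lasts more than $(x_i-v_i)/8$.

We have selected one variable in each of at most $p$ cells. The event that a given one of them is the only one equal to 1 has probability at least $p^{-1}(1-1/p)^{p-1}\ge1/(ep)$. These events are disjoint, and $8e<22$. The conditional expected duration of the iteration is therefore at least

$$\frac1{22p}\sum_i(x_i-v_i),$$

where the sum is over the cells whose depth is raised.

Sum over the iterations, whose number is bounded. The increments telescope, and the final depths add up to at least $aV$. Thus $S+3a\ge a\,\mathbb EV/(22p)$. Together with (15), this gives (14). □

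**Theorem 2.** Let $T\ge\rho$ and $H=\min\{p,\rho,\omega(h)\}\ge6000$. In each of Cases A and B, there is a class $\mathcal F$ that asynchronous evaluation of a fixed list of points solves exactly within time $T$, while

$$T_s(\mathcal F,1/2)\ge HT/6000.$$

*Proof.* Take $a=H/12$, $m=\lceil1/h\rceil\le2/h$, and $n=\lfloor pT/8\rfloor\le m^N$. Let $t=t_0$ outside $C_I$. On $C_I$ put

$$t=\min\{t_0,\ 1+r\}\ \text{ in Case A},\qquad t=\max\{t_0,\ a+3-r\}\ \text{ in Case B}.$$

Let $f=t$ and $f=-t$, respectively.

Since $a\ge1$ and $2\le t_0\le a+2$, we have $t=t_0$ outside the core of $C_I$. The point $z_I$ is the global minimizer of $f$, and every value outside that core exceeds the minimum by at least 1. So (i) and (ii) of Lemma 3 hold with $\kappa=\pm1$ and $\varepsilon=1/2$.

Further, $1\le t\le a+3\le\rho$. The oscillation of $t$ is at most $a+2\le\omega(h)$, and its Lipschitz constant is at most $6am\le\omega(h)/h$. So (4) holds.

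Let $\mathcal F$ consist of the realizations with $\sum_i\psi_i(a)\le n$. By (13) and Markov's inequality, (iii) holds. On $\mathcal F$, the bound (6) for evaluating all the centers is at most

$$\frac{3n+a+1}{p}+a+3\le\frac{3T}{8}+a+4\le T, \tag{16}$$

since $T\ge12a\ge12$. The best center is $z_I$.

Finally, $n-2\ge pT/9$ and $T\ge6000$. So (14) gives $T_s\ge a(T/396-3)\ge aT/500=HT/6000$. □

The logarithmic term has a different source: several sequences of dependent trials may have to advance at different speeds. We enforce the dependence by the standard device of pointer chasing (see, e.g., Nisan and Wigderson [11]).

**Theorem 3.** For $T\ge\rho$, both $U_A$ and $U_B$ are at least $\frac1{12}\min\{p,\log_2\rho\}$.

*Proof.* Put $K=\min\{p,\lfloor\log_2\rho\rfloor\}$. For $0\le i<K$ let

$$\tau_i=\tfrac32\,2^i\le\rho-\tfrac12,\qquad n_i=\lfloor T/\tau_i\rfloor\ge T/(3\cdot2^i).$$

All functions below depend only on $y_1$. Let $\chi$ be a continuous function on $[0,1]$ that rises from $5/4$ to $\rho-1/4$ with slopes $\rho$ and 0. Its flat parts have total length $3/(2\rho)$. Arrange them into *windows* $W_{i,1},\dots,W_{i,n_i}$ at height $\tau_i$, for each $i$, and one further window $W_*$. The height of $W_*$ is $5/4$ in Case A and $\rho-1/4$ in Case B. The windows at height $\tau_i$ form the $i$th *chain*.

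Take an integer $R>2(pKT+p+1)$. Divide each window into $R$ equal open slots, numbered $0,\dots,R-1$. Set $\alpha_{i,1}=0$, and choose addresses $\alpha_{i,2},\dots,\alpha_{i,n_i+1}$ in $\{0,\dots,R-1\}$. Mark slot $\alpha_{i,j}$ of $W_{i,j}$. In $W_*$, mark the slot numbered $\sum_i\alpha_{i,n_i+1}\bmod R$.

To obtain $t$ from $\chi$, subtract a symmetric tent of height $(1+\alpha_{i,j+1})\eta$ on the marked slot of each $W_{i,j}$. On the marked slot of $W_*$, subtract a tent of height $\eta$ in Case A, and add one in Case B. Here $\eta>0$ is so small that $R\eta\le1/8$ and all possible slopes are at most $\rho$. Then (4) holds, because $\omega(x)\ge\rho x$ for $x\le1$.

Put $f=\pm t$ according to the case, and $\varepsilon=\eta/2$. All $\varepsilon$-minimizers lie in the marked slot of $W_*$. Let $\mathcal F$ contain these problems for all choices of addresses.

An asynchronous method assigns one processor to each chain. A trial in the middle of a marked slot reveals the next address and lasts at most $\tau_i$. By moment $T$ all addresses are known, and so is a global minimizer.

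Now let the addresses be independent and uniform, and give a synchronous method time $S<KT/6$. We define an auxiliary run of it. In each chain, the first window not yet passed is *current*, and the later ones are *closed*. The current window becomes *passed* at the end of an iteration that contains a trial in its marked slot. The window $W_*$ is closed until all others are passed. A trial in a closed window is answered as if that window had no tent. All other trials are answered correctly.

The history of this run depends only on the seed and on the addresses $\alpha_{i,j+1}$ of the passed windows $W_{i,j}$. Given these, the other addresses remain independent and uniform. So the marked slot of every closed window is uniform. At most $p(S+1)$ trials start by moment $S$. The probability that one of them, or the output, falls into the marked slot of a closed window is therefore at most $(pS+p+1)/R<1/2$.

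If this does not happen, the true and auxiliary runs coincide, and success requires all windows of all chains to be passed. For each $i$, this takes $n_i$ different iterations, each lasting at least $\tau_i-1/8\ge2^i$. The total time is the integral over $x>0$ of the number of iterations lasting at least $x$. Integrating over the intervals $(2^{i-1},2^i]$ shows that it is at least

$$\sum_{i<K}2^{i-1}n_i\ge KT/6>S.$$

So the method succeeds with probability less than $1/2$. Hence $T_s\ge KT/6$, and $K\ge\frac12\min\{p,\log_2\rho\}$ completes the proof. □

**Theorem 4.** Under the assumptions of Section 2, for all $N\ge1$, $p\ge1$, and $T\ge\rho$,

$$10^{-5}G\le\min\{U_A,U_B\}\le U\le20G.$$

*Proof.* The upper bound follows from Theorem 1. Let $U'=\min\{U_A,U_B\}$. Theorem 3 gives $\min\{p,\log_2\rho\}\le12U'$, and in particular $U'\ge1/12$. Therefore $H\le72000\,U'$: this is immediate if $H<6000$, and follows from Theorem 2 otherwise. Finally, $G\le\min\{p,\log_2\rho\}+H$. □

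**Corollary 2.** Let $\omega(x)=Mx$ with $M\ge2$. Up to absolute constant factors, the supremum of $U$ over $2\le\rho\le M$ and $T\ge\rho$ equals

$$\min\left\{p,\ \log_2M+(M^N/p)^{1/(N+1)}\right\}. \tag{17}$$

The maximum of (17) over $p$ has order $M^{N/(N+2)}$.

*Proof.* Put $\rho_0=(M^N/p)^{1/(N+1)}$, so that $\rho_0=M(p\rho_0)^{-1/N}$. For $T\ge\rho$ we have $\min\{\rho,M(pT)^{-1/N}\}\le\rho_0$. Hence $G$ is at most (17). For the lower bound, take $\rho=T=M$ and, if $\rho_0\ge2$, also $\rho=T=\rho_0$.

The increasing quantity $p$ and the decreasing quantity $\rho_0$ meet at $p=M^{N/(N+2)}$. Rounding $p$ up changes them by at most a factor of two. Also $\log_2M\le2M^{1/3}\le2M^{N/(N+2)}$. This proves the last assertion. □

## 5. THE LIPSCHITZ CLASS AND THE NESTED SCHEME

The supremum in (5) allows specially designed classes. The modulus of continuity also governs the classical problem of minimizing an arbitrary Lipschitz function.

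**Theorem 5.** Let $\mathcal L$ consist of all problems satisfying (4) in which $f$ is 1-Lipschitz and $\int_Dt\le3$. There is a constant $C_N$ such that, for $\varepsilon^{-N}\ge C_N\,p\rho\log_2\rho$,

$$T_a(\mathcal L,\varepsilon)\asymp\frac{\varepsilon^{-N}}p,\qquad T_s(\mathcal L,\varepsilon)\asymp\frac{\varepsilon^{-N}}p\min\{p,\ \rho,\ 1+\omega(\varepsilon)\}.$$

Here $\asymp$ denotes equality up to factors depending only on $N$.

*Proof.* For the upper bounds, take $m=\lceil1/\varepsilon\rceil$ and $n=m^N$, and draw a uniform point in each grid cell. The best of these points is an $\varepsilon$-minimizer. The expected sum of their times is at most $3n$, so with probability at least $2/3$ the sum is at most $9n$. On this event, (6) gives asynchronous time at most $9n/p+\rho$.

A synchronous method can evaluate the points one by one in time $9n$, or $p$ at a time in time $\rho\lceil n/p\rceil$. It can also survey this grid first, with $s\le\omega(\varepsilon)$, and then evaluate the points in order of decreasing $b(y)$. By Lemma 2 and the sorting argument of Lemma 1, this takes time at most

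$$2\lambda\rho+6sn/p+\rho+(27n+4sn)/p.$$

Since $\lambda\rho=O(n/p)$, the upper bounds follow.

For the lower bounds, take $m=\lfloor1/(4\varepsilon)\rfloor$ and $n=m^N$. Use the classical hidden well (see Nemirovsky and Yudin [10])

$$f(y)=-\max\{0,\ 1/(3m)-\|y-z_I\|\}.$$

It vanishes outside the cube $\|y-z_I\|\le1/(3m)$, which is the core of $C_I$ and contains all $\varepsilon$-minimizers. If $t\equiv1$, at most $pS$ trials end by moment $S$. Comparison with the run on $f\equiv0$ bounds the success probability by $(pS+1)/n$. Hence $T_s\ge T_a\ge(2n/3-1)/p$.

Let $a=\min\{p,\rho,\omega(\varepsilon)\}/12$. If $a<1$, the last bound suffices. Otherwise take $t=t_0$ from (12). Its values lie in $[2,a+2]\subset[1,\rho]$, its oscillation is at most $\omega(\varepsilon)$, and $6am\le\omega(\varepsilon)/\varepsilon$. So (4) holds. By (13), $\int_Dt_0\le3$ with probability at least $11/12$. Lemma 3 with $\kappa=0$ now gives $T_s\ge an/(50p)$ when $C_N$ is large. □

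It is argued in [14] that the nested scheme needs asynchronism even when all evaluations take equal time. We prove a version of this claim that holds against every synchronous outer method.

Consider a function $F(y_1,y_2)$ on the unit square, each evaluation of which takes unit time. Use the parallelization degrees $(p,1)$. This means that an outer trial at $y_1$ is an uninterrupted sequential minimization of $g=F(y_1,\cdot)$ on one of $p$ processors.

For this minimization we take the method of Pijavskii [12] with constant 2 and tolerance $\delta=1/(4p^2)$. It evaluates both endpoints and then repeatedly evaluates the leftmost minimizer of $\max_j\{g(x_j)-2|x-x_j|\}$, where the $x_j$ are the earlier points. It stops when this minimum is at least $\min_jg(x_j)-\delta$.

**Theorem 6.** Let $p\ge6000$. In the scheme just described, there is a class of Lipschitz functions $F$ on which an asynchronous outer method finds a global minimizer within time $20p^2$. Every synchronous outer method that solves this class with $\varepsilon=1/2$ needs time at least $p^3/3000$.

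*Proof.* Apply Theorem 2 with $N=1$, $\rho=T=p$, and $\omega(x)=p^3x$. Then $H=p$. For each problem $(f,t)$ in the resulting class, put

$$F(y_1,y_2)=f(y_1)+\max\{0,\ y_2-t(y_1)/p\}.$$

Up to an additive constant, the inner function is $g(x)=\max\{0,x-\theta\}$ with $\theta=t(y_1)/p\in[1/p,1]$. Its minimum is found at $x=0$, so the outer trial returns exactly $f(y_1)$. We count its evaluations directly; general estimates are given by Hansen, Jaumard, and Lu [7].

At termination, each $x\in[0,\theta]$ has an evaluated point $x_j$ with

$$2|x-x_j|\le g(x_j)+\delta\le|x-x_j|+\delta.$$

So there are at least $\theta/(2\delta)$ evaluations. On the other hand, each new point is farther than $(g(x_j)+\delta)/2$ from every earlier point $x_j$. Hence at most $4\theta/\delta+1$ points lie in $[0,2\theta]$, and at most $2/\theta+1$ lie beyond $2\theta$. The total is at most $5\theta/\delta$. Thus an outer trial lasts between $2p\,t(y_1)$ and $20p\,t(y_1)$.

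By (6) and (16), asynchronous outer trials at all the centers end within time $20pT=20p^2$. They find the global minimizer $(z_I,0)$.

Conversely, the whole inner run can be computed from $(f(y_1),t(y_1))$. Also, the first coordinate of a $1/2$-minimizer of $F$ is a $1/2$-minimizer of $f$. A synchronous outer method with time $S$ therefore yields a synchronous method for the problems $(f,t)$ with time $S/(2p)$. Theorem 2 gives $S/(2p)\ge p^2/6000$. □

## 6. CONCLUDING REMARKS

For continuous trial times and $T\ge\rho$, formula (2) is the limit, up to constants, of any improvement of asynchronous search over the best synchronous search. The limit is reached in both timing models of [14], taken without rounding.

For Lipschitz times, the largest gain (17) is nondecreasing in the dimension, in agreement with the trend observed in [14]. Its dependence on the number of processors is different. It grows linearly until $p$ is of order $M^{N/(N+2)}$ and then falls to the order $\log M$, because many processors can survey the trial times quickly. In the two-level nested scheme, a gain linear in $p$ is possible even with equal evaluation times, provided that subproblems are treated as indivisible.

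The results concern orders of magnitude and optimal methods. The constants are far apart, so they do not predict the measured ratios of particular algorithms on a few processors. Searches with $T<\rho$ and interruptible trials are not covered.
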